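# A Short Proof of the Normal Law for the Plug-in Estimator of Entropy

Claude

*Autonomous unpublished manuscript*

***Abstract*—The normal law of Zhang and Zhang for the plug-in estimator of entropy on a countable alphabet is proved, under its original hypotheses, from the classical central limit theorem and the inequality $\ln x\le x-1$. No truncated distribution or triangular array is needed. A refinement gives the exact range of the law: for a distribution $p_1\ge p_2\ge\cdots>0$ with $\sum_k p_k\ln^2p_k<\infty$, it holds if and only if $k^2p_k\to0$.**

***Index Terms*—Asymptotic normality, countable alphabet, entropy, plug-in estimator, relative entropy.**

## I. Introduction

Let $X,X_1,X_2,\ldots$ be iid letters from a countable alphabet $\{\ell_k;k\ge1\}$, with $P(X=\ell_k)=p_k$, and let $P_X$ equal $p_k$ when $X=\ell_k$. Write $\hat p_k=n^{-1}\sum_{i=1}^n1[X_i=\ell_k]$, suppressing the dependence on $n$. The entropy of Shannon (1948) and its plug-in estimator are

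$$H=-\sum_kp_k\ln p_k,\qquad \hat H_n=-\sum_k\hat p_k\ln\hat p_k .$$

Put $\sigma^2=Var(-\ln P_X)$. Letters of probability zero are omitted from all sums, and $0\ln0=0$. "Non-uniform" means not uniform on the support, so that $\sigma>0$. By *the normal law* we mean the statement

$$\sqrt n(\hat H_n-H)/\sigma\xrightarrow{D}N(0,1).\tag{1}$$

For non-uniform distributions on a fixed finite alphabet, (1) goes back to Miller and Madow (1954) and Basharin (1959).

For finite alphabets that grow with $n$, Paninski (2003) proved a version of (1) under conditions on the alphabet size and the variance. Miao and Yu (2024) weakened the variance condition. They write the error as a linear term minus a relative entropy and bound the latter by a chi-square statistic, a bound that Paninski also used for the bias.

For infinite alphabets, Antos and Kontoyiannis (2001) studied rates of convergence, and Zhang and Zhang (2012) proved Theorem 1 below. Their proof merges the tail into one letter, applies Paninski's theorem, compares two variances, and removes four error terms with the help of a separate lemma on the tail mass.

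The argument closest to the present one is in Yu and Miao (2026, Theorem 3.1), where a Berry–Esseen bound is obtained under stronger moment and tail assumptions. It applies the relative entropy decomposition to the infinite alphabet. However, it still merges the tail, estimates three pieces of the remainder in absolute value, and needs a bound on $\ln n$ times the tail mass.

This note keeps the decomposition and removes those steps. The whole remainder is non-negative, so its pieces need only be bounded *from above*. In the tail, the trivial inequality $\hat p_k\le1$ is then enough, and it produces exactly the sum that appears in the hypothesis. The proof of Theorem 1 consists of Lemma 1 and the paragraph that follows it. The rest of Section II is supplementary and is not used in that proof.

## II. Main Results

**Theorem 1** (Zhang and Zhang, 2012). *Let $\{p_k\}$ be non-uniform with $E(\ln P_X)^2<\infty$. Suppose that there are integers $K(n)\to\infty$ with*

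$$K(n)=o(\sqrt n)\qquad\text{and}\qquad\sqrt n\sum_{k\ge K(n)}p_k\ln p_k\to0 .$$

*Then the normal law (1) holds.*

The proof rests on one estimate for the relative entropy

$$D_n=\sum_k\hat p_k\ln(\hat p_k/p_k),$$

a sum with at most $n$ non-zero terms.

**Lemma 1.** *For every distribution and all positive integers $n$ and $m$,*

$$D_n\ge0\qquad\text{and}\qquad ED_n\le\frac mn-\sum_{k\ge m}p_k\ln p_k .$$

*Proof.* Since $\ln x\le x-1$, we have $-D_n\le\sum_{k:\hat p_k>0}(p_k-\hat p_k)\le0$. Using $\ln x\le x-1$ for $k<m$ and $\hat p_k\le1$ for $k\ge m$ gives

$$D_n\le\sum_{k<m}\Big(\frac{\hat p_k^2}{p_k}-\hat p_k\Big)+\sum_{k\ge m}\hat p_k\ln\frac1{p_k}.$$

Take expectations. Because $n\hat p_k$ is binomial, $E\hat p_k=p_k$ and $E\hat p_k^2\le p_k^2+p_k/n$. So each term of the first sum has mean at most $1/n$, and the second sum, whose terms are non-negative, has mean $-\sum_{k\ge m}p_k\ln p_k$. □

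*Proof of Theorem 1.* The variables $-\ln P_{X_i}$ are iid with mean $H$ and variance $\sigma^2\in(0,\infty)$. Their sample mean is $-\sum_k\hat p_k\ln p_k=\hat H_n+D_n$. Hence

$$\sqrt n(\hat H_n-H)=S_n-\sqrt nD_n,\qquad S_n=\frac1{\sqrt n}\sum_{i=1}^n(-\ln P_{X_i}-H).\tag{2}$$

The central limit theorem gives $S_n\xrightarrow{D}N(0,\sigma^2)$. By Lemma 1 with $m=K(n)$,

$$E|\sqrt nD_n|\le\frac{K(n)}{\sqrt n}-\sqrt n\sum_{k\ge K(n)}p_k\ln p_k\to0 .$$

Markov's inequality and Slutsky's lemma now give (1). □

Identity (2) also determines when the normal law holds. Let $T(x)=\sum_{k:p_k\le x}p_k$. Relabeling the letters changes neither $H$ nor the law of $\hat H_n$, so the probabilities may be listed in non-increasing order.

**Theorem 2.** *Let $p_1\ge p_2\ge\cdots>0$ and $E(\ln P_X)^2<\infty$. The following are equivalent:*

*(a) the normal law (1) holds;*

*(b) $T(x)=o(\sqrt x)$ as $x\downarrow0$;*

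*(c) $k^2p_k\to0$ as $k\to\infty$.*

For this, Lemma 1 is sharpened on both sides.

**Lemma 2.** *For every distribution and every $n\ge1$,*

$$D_n\ge T\Big(\frac1{en}\Big)\qquad\text{and}\qquad ED_n\le\sum_kp_k\ln\Big(1+\frac1{np_k}\Big).$$

*Proof.* Let $\phi(z)=z\ln z-z+1\ge0$. Since $\sum_k\hat p_k=\sum_kp_k$,

$$D_n=\sum_kp_k\,\phi(\hat p_k/p_k).\tag{3}$$

If $p_k\le1/(en)$, then $\hat p_k/p_k$ is either $0$ or at least $e$. In both cases $\phi(\hat p_k/p_k)\ge1$, which proves the first bound.

For the second, put $c_k=1+1/(np_k)$, so that $E\hat p_k^2\le c_kp_k^2$. Applying $\ln x\le x-1$ to $x=\hat p_k/(c_kp_k)$ gives

$$E\big[p_k\phi(\hat p_k/p_k)\big]=E\Big[\hat p_k\ln\frac{\hat p_k}{p_k}\Big]\le p_k\ln c_k+\frac{E\hat p_k^2}{c_kp_k}-p_k\le p_k\ln c_k .$$

The terms of (3) are non-negative, so these bounds may be summed. □

*Proof of Theorem 2.* The support is infinite, so $\sigma>0$, and $S_n\xrightarrow{D}N(0,\sigma^2)$ as before.

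(a)⇒(b). Suppose that $\sqrt n\,T(1/(en))\ge\delta>0$ for infinitely many $n$. Along these $n$, (2) and Lemma 2 give

$$P(\hat H_n\le H)\ge P(S_n\le\delta)\to\Phi(\delta/\sigma)>\tfrac12,$$

where $\Phi$ is the standard normal distribution function. This contradicts (a). Thus $T(1/(en))=o(n^{-1/2})$, and (b) follows because $T$ is non-decreasing.

(b)⇒(c). The function $u(x)=T(x)/\sqrt x$ is bounded on $(0,\infty)$ and tends to $0$ as $x\downarrow0$. At most $T(2x)/x$ letters have probability in $[x,2x)$, and at least $k$ letters have probability $p_k$ or more. Summing over $x=2^jp_k$, $j\ge0$, we obtain

$$k\sqrt{p_k}\le\sum_{j\ge0}2^{(1-j)/2}\,u(2^{j+1}p_k).$$

The right side tends to $0$ by dominated convergence.

(c)⇒(a). Fix $\varepsilon>0$ and choose $m$ such that $p_k\le\varepsilon/k^2$ for $k>m$. The function $p\mapsto p\ln(1+1/(np))$ is at most $1/n$. It is also increasing, since its derivative is $\ln(1+t)-t/(1+t)>0$ with $t=1/(np)$. By Lemma 2,

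$$ED_n\le\frac mn+\int_0^\infty\frac{\varepsilon}{x^2}\ln\Big(1+\frac{x^2}{n\varepsilon}\Big)dx=\frac mn+\pi\sqrt{\frac\varepsilon n},$$

where we used $\int_0^\infty v^{-2}\ln(1+v^2)\,dv=\pi$. As $\varepsilon$ is arbitrary, $\sqrt n\,ED_n\to0$, and (a) follows from (2). □

Let $f(x)=x\ln^2x$ with $f(0)=0$, and let $\hat\sigma_n^2=\sum_kf(\hat p_k)-\hat H_n^2$. Zhang and Zhang (2012) stated the next result under the hypotheses of Theorem 1 and approached it through a bounded-differences inequality. A one-sided bound on the tail again suffices.

**Corollary 1.** *If $0<\sigma^2<\infty$ and (1) holds, then $\sqrt n(\hat H_n-H)/\hat\sigma_n\xrightarrow{D}N(0,1)$, the ratio being defined arbitrarily when $\hat\sigma_n=0$.*

*Proof.* Take $m$ so large that $p_k\le e^{-2}$ for $k>m$, and consider such a $k$. If $\hat p_k\le p_k$, then $f(\hat p_k)\le f(p_k)$, since $f$ increases on $[0,e^{-2}]$. If $\hat p_k>p_k$, then $f(\hat p_k)\le\hat p_k\ln^2p_k$. Hence $Ef(\hat p_k)\le2f(p_k)$.

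For each $k\le m$, the law of large numbers and bounded convergence give $E|f(\hat p_k)-f(p_k)|\to0$. Therefore

$$\limsup_{n\to\infty}E\Big|\sum_kf(\hat p_k)-\sum_kf(p_k)\Big|\le3\sum_{k>m}f(p_k),$$

and the right side tends to $0$ as $m\to\infty$. Since (1) implies $\hat H_n\xrightarrow{p}H$, we conclude that $\hat\sigma_n^2\xrightarrow{p}\sigma^2$. Slutsky's lemma finishes the proof. □

In both examples below $E(\ln P_X)^2<\infty$, so Theorem 2 applies.

**Example 1.** *For $p_k=Ck^{-\lambda}$ with $\lambda>1$, the normal law holds exactly when $\lambda>2$.*

Indeed, $k^2p_k=Ck^{2-\lambda}$.

**Example 2.** *For $p_k=C(k+1)^{-2}\ln^{-\beta}(k+1)$, the normal law holds for every $\beta>0$, although the hypothesis of Theorem 1 fails when $0<\beta\le1$.*

Here $k^2p_k\to0$. On the other hand, $-p_k\ln p_k\sim2Ck^{-2}(\ln k)^{1-\beta}$. So if $\beta\le1$ and $K(n)\to\infty$ with $K(n)=o(\sqrt n)$, then for some $c>0$ and all large $n$,

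$$-\sqrt n\sum_{k\ge K(n)}p_k\ln p_k\ge c\sqrt n/K(n)\to\infty .$$

## III. Remarks

When $H<\infty$, identity (2) shows that $ED_n=H-E\hat H_n$, so the upper bounds in Lemmas 1 and 2 are bounds on the bias. Estimates of this kind are familiar. Han, Jiao and Weissman (2015) split the bias between frequent and rare letters and use the bound $1/n$ for a single letter. A Poisson counterpart of the logarithmic bound in Lemma 2 appears in Hashino and Tsukuda (2026), who find the exact asymptotic bias for regularly varying tails. Neither these estimates nor identity (2) is claimed as new. The simplification comes from using $D_n\ge0$ on the whole alphabet before splitting the sum, after which a bias bound is all that the normal law requires.

Zhang and Zhang (2012) pointed to the threshold $\lambda=2$ for power laws, on the basis of the size of the bias, and raised the question of sharper conditions. Theorem 2, which appears to be new, answers this question for (1) when $\sigma^2$ is finite. In particular, the tail $k^{-2}(\ln k)^{-1}$, which their Example 4 places outside their sufficient condition, does obey the normal law. Theorem 2 concerns centering at $H$ only, and makes no assertion about other centerings or about bias-corrected estimators.
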